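# PRUNED UNBALANCED OPTIMAL TRANSPORT SPLITS EXACTLY: EXPONENTIAL LOCALITY AND A LINEAR-TIME SOLVER FOR RANDOM POINT CLOUDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study Unbalanced Optimal Transport (UOT) between two point clouds in $\mathbb R^d$, $d\ge2$, when arcs longer than a fixed radius are pruned. The clouds are either Poisson or arbitrary clouds of bounded density subject to an arbitrarily small jitter. We prove that the optimal plan breaks into separate pieces whose diameters have exponential tails. Moreover, with probability $1-Ce^{-cL}$, the plan near a given location is determined *exactly* by the points within distance $L$, whatever lies further away. This holds at every density, pruning radius and penalty strength. It covers power costs, power divergences with exponent in $(1,2]$, the Kullback–Leibler divergence, and the Hellinger–Kantorovich distance. Consequently, tiles with a logarithmic halo reproduce the global optimizer with high probability. We also give a local screening method that is correct on every input. On random inputs it reduces the problem to small independent subproblems, and for the quadratic divergence it finds the exact plan in expected linear time.

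## 1 INTRODUCTION

Unbalanced Optimal Transport compares positive measures by replacing the marginal constraints of optimal transport with divergences (Liero et al., 2018). For discrete measures $\mu,\nu$ and a set $\mathcal E$ of admissible arcs, the problem is

$$\min_{\pi\in[0,\infty)^{\mathcal E}}\ \sum_{ij\in\mathcal E}c_{ij}\pi_{ij}+\rho\Big(\mathrm D_\phi(\pi^{(1)}|\mu)+\mathrm D_\phi(\pi^{(2)}|\nu)\Big),\tag{1}$$

where $\pi^{(1)},\pi^{(2)}$ are the marginals of $\pi$ and $\rho>0$. The paper *Prune and Split* (Anonymous, 2027) keeps only the arcs of cost at most $T$, calls the result T-Sparse UOT (TSUOT), and solves it by block coordinate descent. Its aim is a solver that scales with the number of retained arcs.

Two obstacles remain. First, its convergence bounds contain a growth constant whose dependence on the problem size is not estimated. Second, its LiDAR experiment relies on a further step without a guarantee: the scene is cut into tiles, and each tile is solved separately with a halo. Both obstacles lead to one question. *Pruning makes the arcs local. Does it make the solution local?*

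In the worst case it does not, because a change can travel along an arbitrarily long chain of short arcs. We prove that any amount of noise in the positions removes such chains, at every finite $\rho$, even when the retained arcs form a giant connected graph.

### 1.1 Related Works

Problem (1) is a convex-cost flow problem. Such problems can be solved to high accuracy in almost-linear time (Chen et al., 2022), and exactly in strongly polynomial time when the costs are quadratic (Végh, 2016). Exact UOT methods include regularization paths (Chapel et al., 2021) and a network simplex method (Agazzotti et al., 2026). A quasi-linear exact algorithm is known on tree metrics (Sato et al., 2020). The safe screening of Su et al. (2023) discards arcs using the duality gap of a global solver, and the domain decomposition of Medina et al. (2024) iterates over cells for entropic UOT. Our screening is local, is performed once, and comes with a bound on the components that remain.

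Rebeschini & Tatikonda (2019) study locality for smooth network flow problems. They obtain exponential decay on expanders and expect polynomial decay on grids. The closest probabilistic results concern matchings with *independent* weights. Krishnan & Ray (2024) prove decay of correlations on tori without a rate. For exponential weights, Lam & Sen (2025) obtain an exponential rate on locally tree-like graphs and a polynomial rate on graphs of degree at most three. For geometric costs, Fan et al. (2026) prove locality of a posterior distribution on partial matchings in dimension one. We know of no earlier exponential locality theorem for Euclidean optimal plans in dimension $d\ge2$ when the admissible arcs percolate. A specific difficulty is that $d$ random coordinates per point must control many more arc costs.

Our perturbation model follows smoothed analysis (Spielman & Teng, 2004), and our conclusion is a form of stabilization (Penrose & Yukich, 2001). The proof borrows several established ideas: local modification of configurations (Burton & Keane, 1989), normal-map coordinates (Robinson, 1992), the matrix-forest formula (Chebotarev & Shamis, 1997), heavy children in trees (Sleator & Tarjan, 1983), and isolation of optima (Beier & Vöcking, 2006). Comparing extremal boundary conditions and then coarse-graining is familiar from the random-field Ising model (Ding & Xia, 2021).

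### 1.2 Our Contribution

First, we prove exact exponential locality of the optimal plan (Theorem 1). Only the positions need be random, so uniform weights are allowed. This justifies tiling with a logarithmic halo (Corollary 1).

Second, we introduce the Screen and Split method. It is correct on every input (Theorem 2), and on random inputs its components have exponential tails (Theorem 3).

Third, we deduce that any polynomial-time exact solver can be converted into one with linear expected time (Theorem 4).

All proofs are in Appendix A.

## 2 PRELIMINARIES AND RANDOM MODEL DESCRIPTION

An *instance* is a finite set $V$ of sources and targets, with positions $x_v\in\mathbb R^d$ and masses $m_v>0$. We take the pruning radius as the unit of length. Thus $\mathcal E$ consists of the source–target pairs $ij$ with $|x_i-x_j|<1$, and $c_{ij}=h(|x_i-x_j|)$. Fix $d\ge2$, $\rho>0$, $\sigma\in(0,1]$ and $\kappa\ge2$.

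**Assumption 1.** The function $h:[0,1)\to[0,\infty)$ is continuous, is $C^2$ on $(0,1)$, and satisfies there

$$h(t)\le\kappa\log\tfrac2{1-t},\qquad h'(t)\ge t^\kappa/\kappa,\qquad h'(t)+|h''(t)|\le\kappa\,(t(1-t))^{-\kappa}.$$

The function $\phi$ is continuous on $[0,\infty)$ and $C^2$ on $(0,\infty)$, with $\phi(1)=\phi'(1)=0$ and with $\phi''$ positive and non-increasing. Either $\phi'$ is Hölder continuous on $[0,\infty)$ (the *Hölder case*), or $\phi(s)=s\log s-s+1$ (the *KL case*).

For suitable $\kappa$, this includes $h(t)=Tt^q$ for all $T,q>0$ and the penalties $\phi_p(s)=\frac{s^p-p(s-1)-1}{p(p-1)}$ for $1<p\le2$. It also includes the Hellinger–Kantorovich problem, which is the KL case with $\rho=1$ and $h(t)=-\log\cos^2(\pi t/2)$.

**Definition 1 (Random instance).** Fix any $N\ge2$ cells of the unit grid. Each cell independently draws a finite list of points, whose length $n$ satisfies $\mathbb Ee^{n}\le e^\kappa$. Each listed point $v$ has:

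- a type (source or target) and a mass in $[1/\kappa,\kappa]$;
- a *nominal position* $\bar x_v$ in the cell;
- a probability density on its *noise cube* $\bar x_v+(-\sigma/2,\sigma/2)^d$, with values in $[\kappa^{-1}\sigma^{-d},\kappa\sigma^{-d}]$.

Given these *nominal data*, the positions $x_v$ are independent with these densities.

Deterministic lists describe any cloud with at most $\kappa$ points per cell, jittered at scale $\sigma$. Poisson list lengths, nominal positions at the cell centers, and uniform noise with $\sigma=1$ describe two independent Poisson clouds. Constants $C,c>0$ depend only on $d,\rho,\sigma,\kappa,\phi$, never on $N$ or on the particular lists.

We need a version of (1) with *offsets* $b_v\ge0$, which represent mass exchanged with points outside the instance:

$$\min_{\pi\ge0}\ \sum_{e\in\mathcal E}c_e\pi_e+\sum_{v\in V}\Phi_v(r_v),\qquad r_v=b_v+\sum_{e\ni v}\pi_e,\quad \Phi_v(r)=\rho m_v\phi(r/m_v).\tag{2}$$

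Problem (1) is the case $b=0$. Define the *potentials* $g_v=\Phi_v'(r_v)$ and the *slacks* $s_{ij}=c_{ij}+g_i+g_j$. A minimizer exists by coercivity, and a plan is optimal exactly when

$$s_e\ge0\quad\text{and}\quad s_e\pi_e=0\qquad\text{for all }e\in\mathcal E.\tag{3}$$

Strict convexity makes the optimal marginals, potentials and slacks unique. For a random instance, the optimal plan $\pi^\star$ of (1) is almost surely unique and is supported on a forest (Lemma 4).

**Theorem 1 (Exact locality).** *For every $z\in\mathbb R^d$ and $L\ge1$, the following holds with probability at least $1-Ce^{-cL}$. There is a set $K\subset V$ that contains all points in $z+[-1,1]^d$, lies in $z+[-L/2,L/2]^d$, and has this property. In every instance that agrees with the given one on $z+[-L,L]^d$, every optimal plan moves no mass between $K$ and its complement, and equals $\pi^\star$ on $K$.*

The other instance may be chosen after seeing the random one, with arbitrary points and masses outside the cube.

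**Corollary 1.** *For each $a>0$ there is $C_a$ such that, with probability at least $1-N^{-a}$:*

*(i) every tree in the support of $\pi^\star$ has diameter at most $C_a\log N$;*

*(ii) for every region, solving (1) on the points within distance $C_a\log N$ of it gives exactly $\pi^\star$ on all arcs with an endpoint in the region.*

*Furthermore, if the instance is altered arbitrarily inside one fixed cell, the expected number of points of $V$ at which the plan changes is at most $C$.*

**Remark 1.** Noise is necessary. Place an even number of unit masses of alternating types on a line with spacing $3/4$, and suppose $h(3/4)+2\rho\phi'(r)=0$ for some $r>0$. By (3), the unique optimal plan puts mass $r$ on the first, third, fifth, … arcs. Removing the two end points swaps the used and unused arcs along the whole line.

Relaxed marginals are also necessary. If no proper nonempty subset of $V$ has equal source and target mass, every balanced plan has connected support.

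**Remark 2.** In the Hölder case, (3) shows that arcs with $c_e\ge-2\rho\phi'(0)$ never carry mass. For $\phi_p$, our results therefore apply to *unpruned* UOT with power costs, by taking $T=2\rho/(p-1)$.

## 3 THE SCREEN AND SPLIT METHOD

We prove Theorem 1 by analyzing an algorithm that finds the pieces.

### 3.1 A Safe Local Screening Rule

Fix an integer $R\ge1$. For $y\in R\mathbb Z^d$, the *window* at $y$ is $W_y=\{v:\|x_v-y\|_\infty\le6R\}$. For $v\in W_y$, set

$$B_v=\sum_{u\notin W_y,\ uv\in\mathcal E}\max(m_u,m_v).$$

Let $b^+$ equal $B$ on sources and $0$ on targets. Let $b^-$ equal $0$ on sources and $B$ on targets. These two offsets bracket every possible influence of the outside.

> **Algorithm 1: Screen and Split**
>
> **Require:** an instance and an integer $R$.
>
> 1. For each nonempty window $W_y$ of the original instance:
>    - solve (2) on $W_y$ with offsets $b^+$ and $b^-$, obtaining potentials $g^+$ and $g^-$;
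>    - *reject* every arc $ij$ inside $W_y$, with source $i$, for which $c_{ij}+g_i^-+g_j^+>0$.
> 2. Delete the rejected arcs to obtain the *screened graph*.
> 3. Solve (1) on each component of the screened graph.
>
> **Return** the union of these plans.

**Theorem 2.** *For every instance and every $R$, no optimal plan uses a rejected arc. Hence Algorithm 1 returns an optimal plan.*

### 3.2 Component Sizes and Complexity

**Theorem 3.** *There is a constant $R_\star$ such that, for each $R\ge R_\star$, each $z\in\mathbb R^d$ and each $L\ge1$,*

$$\mathbb P\big(\text{a screened component meets }z+[-1,1]^d\text{ and leaves }z+[-L,L]^d\big)\le C_R\,e^{-L/(2R)}.$$

*Neither $R_\star$ nor $C_R$ depends on $N$.*

The proof has three parts.

1. Give each support tree a random root, chosen with probability proportional to $1/\Phi_v''(r_v)$. An infinitesimal mass added to a tree is absorbed according to exactly this distribution. We therefore show that roots are rarely far away.
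2. A long path to a root can be cut by moving a bounded number of points slightly, leaving the plan unchanged elsewhere. The Jacobian of this operation compensates for the change in root probabilities, however large the trees are. The probability that the root lies beyond a layer is thus at most a constant times the probability that it lies in that layer, up to a small error.
3. Iterating over layers shows that $g^+$ and $g^-$ nearly agree in the middle of a window. An estimate on small slacks turns this into exact agreement of supports. Coarse-graining then gives the exponential tail.

**Theorem 4.** *Fix $R\ge R_\star$, and let the points be given grouped by cell. If (2) can be solved on $k$ points in $O(k^a)$ operations for some constant $a$, then Algorithm 1 uses $O(N)$ operations in expectation. In particular, for $\phi_2(s)=(s-1)^2/2$, the exact optimal plan can be computed with an expected $O(N)$ arithmetic operations, comparisons and cost evaluations.*

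For a jittered cloud we may count only nonempty cells, so $N$ is at most the number of points. For Poisson clouds, $N$ is proportional to the expected number of points.

## 4 CONCLUSION AND LIMITATIONS

For noisy point clouds, pruning makes the solution of UOT local. The problem splits exactly into small pieces, and windows of constant size find and certify them. No phase transition in the density or in $\rho$ destroys this behavior.

**Limitations.** Our constants are very large, so the theorems do not recommend a practical halo width, although Theorem 2 can certify a decomposition on any given input. We report no experiments. We assume bounded mass ratios and do not cover total variation penalties. For non-quadratic divergences, Theorem 4 is a reduction to a solver for the small subproblems, whereas Theorems 1–3 are unconditional.

## A TECHNICAL APPENDIX

### A.1 Deterministic Estimates

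An arc is *tight* if its slack is zero. Around any cycle, the alternating sums of slacks and of costs are equal. Call an instance *nondegenerate* if no such sum vanishes. Its tight arcs then form a forest, for every offset. Whenever the tight arcs form a forest, the optimal plan is unique, because a plan on a forest is determined by its marginals.

If $\pi_{ij}>0$ in an optimal plan, then $g_i+g_j\le0$, so one endpoint has $r_v\le m_v$. Therefore

$$\pi_{ij}\le\max(m_i,m_j).\tag{4}$$

Write $\varsigma_v=1$ for sources and $\varsigma_v=-1$ for targets.

**Lemma 1.** *If $r,r'$ are the optimal marginals for offsets $b,b'$, then*

$$\sum_v\big(\varsigma_v(r_v-r_v')\big)_+\le\sum_v\big(\varsigma_v(b_v-b_v')\big)_+.$$

*Proof.* Let $S=\{v:\varsigma_vr_v>\varsigma_vr_v'\}$, and consider an arc with source $i$ and target $j$. If $i\in S$ and $j\notin S$, then $s_{ij}>s'_{ij}\ge0$, so $\pi_{ij}=0$. If $i\notin S$ and $j\in S$, then similarly $\pi'_{ij}=0$. Hence

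$$\sum_{v\in S}\varsigma_v(r_v-b_v)\le0\le\sum_{v\in S}\varsigma_v(r_v'-b_v'),$$

which gives the claim. ∎

**Proof of Theorem 2.** Restrict an optimal plan to $W_y$. It satisfies (3) with offsets $b_v$ equal to the mass on the arcs that leave $W_y$ at $v$. By (4), $0\le b\le B$, so $\varsigma b^-\le\varsigma b\le\varsigma b^+$. Lemma 1 gives $g_i\ge g_i^-$ at sources and $g_j\ge g_j^+$ at targets. Every rejected arc thus has positive slack. Once these arcs are deleted, the objective is a sum over components. ∎

Suppose now that the tight arcs form a forest. In each support tree $K$ with at least one arc, put $w_v=1/\Phi_v''(r_v)$ and $w(K)=\sum_{v\in K}w_v$. Choose the root of $K$ to be $a$ with probability $w_a/w(K)$. An isolated point is its own root. Write $\operatorname{root}(u)$ for the root of the tree containing $u$.

**Lemma 2.** *In a nondegenerate instance, let $b(t)\ge0$ be affine in $t\in[0,1]$, and let $\mathbb P_t$ be the corresponding law of the roots. For every $I\subset V$,*

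$$\sum_{v\in I}|r_v(1)-r_v(0)|\le\sum_u|b_u(1)-b_u(0)|\int_0^1\mathbb P_t(\operatorname{root}(u)\in I)\,dt.$$

*Proof.* By Lemma 1, $r(t)$ is Lipschitz. Regard $\pi(t)-\pi(t')$ as a flow, directed from source to target where it is positive and in reverse where it is negative. On a directed cycle of this flow, the forward arcs would be tight at $t$ and the backward arcs tight at $t'$. The alternating cost sum would then be both nonpositive and nonnegative, which is excluded. So the flow is acyclic, and each entry is bounded by its total absolute divergence. Thus $\pi(t)$ is Lipschitz.

At an interior point of differentiability, $\dot\pi_e=0$ whenever $\pi_e=0$, and the support arcs remain tight nearby. On a support tree $K$ with at least one arc, it follows that $\varsigma_v\dot r_v/w_v$ is constant and that $\sum_K\varsigma_v\dot r_v=\sum_K\varsigma_v\dot b_v$. Hence

$$|\dot r_v|\le\frac{w_v}{w(K)}\sum_{u\in K}|\dot b_u|.$$

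At an isolated point, $\dot r_v=\dot b_v$. Sum over $I$ and integrate. ∎

From now on all masses lie in $[1/\kappa,\kappa]$.

**Lemma 3.** *There is $C_1\ge1$ with the following property. Consider an optimal plan and an arc $uv$ of length at most $1-\eta$, where $b_u=0$ and $u$ has at most $n$ arcs. If $\delta\in(0,1]$, $r\ge0$ and $|r-r_v|\le(\delta\eta/2n)^{C_1}$, then $|\Phi_v'(r)-g_v|\le\delta$. In the KL case, also $r_v\ge(\eta/2n)^{C}$.*

*Proof.* The Hölder case is immediate. In the KL case, (4) gives $r_u\le n\kappa$. Then (3) gives

$$\rho\log(r_v/m_v)\ge-\kappa\log(2/\eta)-\rho\log(n\kappa^2).$$

This is the lower bound on $r_v$. The first assertion follows from $\Phi_v''(r)=\rho/r$. ∎

### A.2 Good Blocks

Let $Q(y,R)=\{v:\|\bar x_v-y\|_\infty\le R\}$. This set depends only on the nominal data. *Nominal distance* means sup-norm distance between nominal positions. The endpoints of an arc are at nominal distance at most $2$. A *walk* is a sequence of points with consecutive nominal distances at most $2$. Diameters of walks, and distances from walks to centers, are also nominal.

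**Definition 2.** For a center $y$ and an integer $R$, put $U=Q(y,2R)$ and $n=R^{d+1}$. Given $\eta\in(0,1/2]$, the positions are *$\eta$-regular on $U$* if:

(a) each point of $U$ is at distance at least $\eta$ from the complement of its noise cube;

(b) the distance between any two points of $U$ differs from both $0$ and $1$ by at least $\eta$;

(c) any two arcs inside $U$ with a common endpoint span a triangle of area at least $\eta$.

The *block* $(y,R)$ is *$\eta$-good* if, in addition, $|U|\le n$ and:

(d) every cycle of arcs inside $U$ has alternating cost sum of modulus greater than $n\eta$;

(e) in the Hölder case, $|c_e+2\rho\phi'(0)|\ge\eta$ for every arc inside $U$.

By (d), the arcs inside $U$ with slack in $[0,\eta]$ form a forest. Below, $R_0\ge32$ is a sufficiently large constant.

**Lemma 4.** *A random instance is almost surely nondegenerate. With $\beta=1/(2\kappa+2)$ and $R\ge R_0$,*

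$$\mathbb P\big((y,R)\text{ is not }\eta\text{-good}\big)\le e^{-R}+C\,3^{n^2}\eta^\beta.$$

*Proof.* Markov's inequality gives $\mathbb P(|U|>n)\le\exp(\kappa(4R+2)^d-R^{d+1})\le e^{-R}$. Condition on nominal data with $|U|\le n$. The positions are then independent with bounded densities.

Each single condition in (a) or (b) fails with probability at most $C\eta$. In (c), given two of the points at distance $D$, the third must lie in a bounded set of volume at most $C\eta/D$. Since $1/D$ is locally integrable for $d\ge2$, the probability is again at most $C\eta$.

The lower bound on $h'$ shows that the preimage under $h$ of an interval of length $t$ has length at most $Ct^{2\beta}$. This handles (e).

For (d), fix a possible cycle, a vertex $v$ on it, and its two neighbors $u,u'$ on the cycle. Condition on all positions except $x_v$, and let $D=|x_u-x_{u'}|$. Use polar coordinates about $x_u$, with radius $t$ and angle $\theta$ to $x_{u'}-x_u$. For fixed $t$, failure confines

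$$|x_v-x_{u'}|^2=t^2+D^2-2tD\cos\theta$$

to an interval of length $C(n\eta)^{2\beta}$. The corresponding directions have measure at most $C(n\eta)^\beta(tD)^{-1/2}$. Integrating gives probability at most $C(n\eta)^\beta$.

There are at most $2^{n^2}$ possible cycles and $Cn^3$ other conditions, so a union bound proves the estimate. The bound for a single cycle, with $\eta\to0$, proves nondegeneracy. ∎

**Lemma 5 (Peierls estimate).** *There are $\epsilon_0,c_0>0$, depending only on $d$, with the following property. Let $R\ge4$. Suppose each $y\in R\mathbb Z^d$ is marked on an event of probability at least $1-\epsilon_0$ that is determined by the points of $Q(y,10R)$. Fix $z$, $L\ge1$ and an integer $k\ge1$. Outside an event of probability $(2L+2)^de^{-k}$, every walk in $Q(z,L)$ of diameter at least $kR$ comes within $R/2$ of at least $c_0k$ marked centers that are pairwise at least $21R$ apart.*

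*Proof.* Round the walk to $R\mathbb Z^d$. Consecutive rounded sites are at sup-distance at most $R$, so the rounded sites contain a self-avoiding path with $k$ sites. There are at most $(2L+2)^d3^{dk}$ such paths.

Any $k/2$ sites contain at least $c_0k$ sites that are pairwise at least $21R$ apart, where $c_0=1/(2\cdot41^d)$. Their marks are independent. A given path therefore has at least $k/2$ unmarked sites with probability at most $2^k\epsilon_0^{c_0k}$. Choose $\epsilon_0$ with $2\cdot3^d\epsilon_0^{c_0}\le e^{-1}$. Outside the exceptional event, apply the same extraction to the marked sites. ∎

### A.3 Changing the Costs of a Forest by Moving Points

Arc costs cannot be varied independently. The next lemma shows that the costs on a *forest* can be, using only nearby points.

**Lemma 6.** *Let $R\ge R_0$, $U=Q(y,2R)$ and $|U|\le n=R^{d+1}$. Let $H$ be a forest of source–target pairs in $U$, and let $\gamma\in\mathbb R^H$ be supported on pairs inside $Q(y,R)$. There are injective maps $\Psi_{H,\gamma}$ of the positions, jointly $C^1$ on an open set of pairs $(x,\gamma)$, that move only points of $Q(y,2R-4)$ and satisfy*

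$$c_e(\Psi_{H,\gamma}x)=c_e(x)+\gamma_e\qquad(e\in H).$$

*Moreover, put $\delta(R,\eta)=\eta^{C_0n}\le\eta/4$ for a suitable constant $C_0$. Suppose that $x$ is $\eta$-regular on $U$, that $H$ consists of arcs of $x$, and that $\|\gamma\|_\infty\le\delta(R,\eta)$. Then $\Psi_{H,\gamma}x$ is defined, has the same arcs as $x$, and is $\eta/2$-regular on $U$. Every cost changes by at most $\eta/4$, and $\det D_x\Psi_{H,\gamma}\ge1/2$.*

*Proof.* Work on the open set where the pairs of $H$ have lengths in $(0,1)$ and no two pairs with a common endpoint are collinear.

Fix $e=ij\in H$ inside $Q(y,R)$. Hang the tree of $H-e$ that contains $i$ from $i$, and call $j$ the parent of $i$. At each vertex with children, designate one child with a largest subtree as *heavy*. Let $M$ consist of the vertices reachable from $i$ by steps to non-heavy children. Each such step at least halves the subtree size. Therefore

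$$M\subset Q(y,R+2\log_2n)\subset Q(y,2R-4).$$

Define a vector field $X^e$ that vanishes outside $M$. Process $v\in M$ in order of depth. If $u$ is its parent and $u'$ its heavy child, let $X_v^e$ be the least-norm solution of

$$\nabla_{x_v}c_{uv}\cdot X_v^e=\mathbf 1_{v=i}-\nabla_{x_u}c_{uv}\cdot X_u^e,\qquad \nabla_{x_v}c_{vu'}\cdot X_v^e=0.$$

Omit the second equation at a leaf. The two gradients on the left are linearly independent, since $h'>0$ and the pairs are not collinear. Every pair of $H$ that touches $M$ joins some $v\in M$ to its parent or to its heavy child, and heavy children do not move. Hence the derivative of $c_{e'}$ along $X^e$ is $\mathbf 1_{e'=e}$ for all $e'\in H$.

Let $\Psi_{H,\gamma}$ be the time-one flow of the $C^1$ field $\sum_e\gamma_eX^e$. This proves the first part.

At $\eta/2$-regular positions, Assumption 1 bounds the coefficients of each step of the recursion, and their first derivatives, by $\eta^{-C}$. Thus $X^e$ and its first derivatives are bounded by $\eta^{-Cn}$. While the trajectory remains $\eta/2$-regular, its speed, the rates of change of all costs, and the divergence of the field are at most $\eta^{(C_0-C')n}$. For large $C_0$, the trajectory therefore remains $\eta/2$-regular with the same arcs until time one, and the cost bound holds. Liouville's formula gives the determinant bound. ∎

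### A.4 Cutting a Path

We first fix two constant scales.

By Lemma 4, choose $R_1\ge R_0$ and then $\eta_1$ so that each block $(y,R_1)$ is $\eta_1$-good with probability at least $1-\epsilon_0$. For $k=1,2$ we write

$$n_k=R_k^{d+1},\qquad\delta_k=\delta(R_k,\eta_k),\qquad\tau_k=(\delta_k\eta_k/8n_k)^{C_1}\le\delta_k/4.$$

Set $\ell=\lceil\kappa/\tau_1\rceil$. Call $y\in R_2\mathbb Z^d$ *excellent* if:

- the block $(y,R_2)$ is $\eta_2$-good;
- every walk in $Q(y,R_2)$ of diameter at least $R_2/4$ comes within $R_1/2$ of $2\ell$ centers in $R_1\mathbb Z^d$ that are pairwise at least $21R_1$ apart and whose blocks at scale $R_1$ are $\eta_1$-good.

By Lemmas 4 and 5, we can fix $R_2\ge8R_1$ and then $\eta_2\le\eta_1/4$ so that each center is excellent with probability at least $1-\epsilon_0$. Excellence is determined by the points of $Q(y,2R_2)$.

Now let $R$ be large, fix a window $W=W_{y_0}$, and write $\|v\|=\|\bar x_v-y_0\|_\infty$. Let $\mathcal F$ be generated by the nominal data and the positions of the points with $\|v\|>5R$. Both $W$ and $B$ are $\mathcal F$-measurable. Every point with $\|v\|\le5R+2$ lies in $W$ and has $B_v=0$.

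Call an offset *admissible* if it is $\mathcal F$-measurable and $0\le b\le B$. Until the end of Section A.5, plans and roots refer to (2) on $W$ with an admissible offset. We write $\mathbb P_{\mathcal F}$ for conditional probability, including the choice of roots. The positions not fixed by $\mathcal F$ are denoted by $x$, and their density by $f$.

**Lemma 7 (Cutting lemma).** *There is a constant $A$ with the following property. Given $\mathcal F$, fix $o\in W$ and a set $Y\subset R_2\mathbb Z^d$ such that $Q(y,2R_2)\subset Q(y_0,5R)\setminus\{o\}$ for all $y\in Y$. Let $\mathcal A$ be the event that, for some excellent $y\in Y$, the support path from $o$ to its root comes within $R_2/2$ of $y$ and ends outside $Q(y,2R_2)$. Then*

$$\mathbb P_{\mathcal F}(\mathcal A)\le A\ \mathbb P_{\mathcal F}\Big(\operatorname{root}(o)\in\bigcup_{y\in Y}Q(y,R_2)\Big).$$

*Proof.* Take a nondegenerate $x$ and a root realizing $\mathcal A$. Let $\pi$ be the optimal plan, $F$ its support, and $U=Q(y,2R_2)$. All choices below, including that of $y$, are made by a fixed measurable rule.

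**Part 1: emptying one arc.** Start at a path vertex within $R_2/2$ of $y$ and follow the path toward the root until the segment first has diameter at least $R_2/4$. By excellence, this segment has $2\ell$ vertices within $R_1/2$ of well-separated good centers $y_1,\dots,y_{2\ell}$, numbered in path order.

Replace each of these vertices by its successor if necessary. We obtain, in order along the path, sources $u_1,\dots,u_\ell$ and then targets $u_{\ell+1},\dots,u_{2\ell}$. The subpath from $u_1$ to $u_{2\ell}$ lies in $Q(y,3R_2/4+4)$. The sets $U_k=Q(y_k,2R_1)$ are disjoint subsets of $U$, and all arcs at $u_k$ lie inside $Q(y_k,R_1)$.

For $k\le\ell$, let $\chi_k$ take the values $+1,-1,\dots,+1$ on the subpath from $u_k$ to $u_{k+\ell}$ and vanish elsewhere. Put $\chi=\ell^{-1}\sum_k\chi_k$. Then $|\chi_e|\le1$, and $\chi_e=1$ on the arc following $u_\ell$. The marginal of $\chi$ is $1/\ell$ at each of $u_1,\dots,u_{2\ell}$ and zero elsewhere.

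Let $t\ge0$ be the largest multiple of $\tau_2$ for which $\pi''=\pi-t\chi$ is positive on $F$. By (4), $t<\kappa$. By maximality, some arc $e^*$ of the subpath has $0<\pi''_{e^*}\le\tau_2$. Let $\pi'$ be $\pi''$ with this entry set to zero. Write $g''$ and $g'$ for the potentials of these plans. No marginal has increased.

**Part 2: making the new plan optimal.** Passing from $\pi$ to $\pi''$ lowers each $r_{u_k}$ by $t/\ell\le\tau_1$. Lemma 3 gives $0\le g_{u_k}-g''_{u_k}\le\delta_1/4$.

Let $H_k$ be the forest of arcs inside $U_k$ with slack at most $\eta_1$. In each $U_k$, apply Lemma 6 with

$$\gamma_e=(g_{u_k}-g''_{u_k})\,\mathbf 1_{u_k\in e}\qquad(e\in H_k),\tag{5}$$

and call the resulting positions $x''$. Compare the slacks of $(x'',\pi'')$ with those of $(x,\pi)$. They are unchanged on each $H_k$ and on arcs contained in no $U_k$. On the remaining arcs they exceeded $\eta_1$ and still exceed $\eta_1/2$. Thus $\pi''$ is optimal for $x''$.

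It also follows that the set $H_0$ of arcs inside $U$ with slack at most $\eta_2$ has not changed. It is a forest by (d) for $x$. Moreover, $x''$ is $\eta_2$-regular on $U$. Indeed, a condition in (a)–(c) involving a moved point either concerns only points of the same $U_k$, where it holds with $\eta_1/2$, or is an automatic instance of (b) for two points at nominal distance greater than $4$.

Apply Lemma 6 once more, now in $U$, with

$$\gamma_e=\sum_{v\in e}(g''_v-g'_v)+(2\tau_2-\pi''_{e^*})\,\mathbf 1_{e=e^*}\qquad(e\in H_0).\tag{6}$$

This vector is supported inside $Q(y,R_2)$. By Lemma 3, its entries are bounded by $\delta_2/2+2\tau_2\le\delta_2$. Call the resulting positions $x'$.

For $(x',\pi')$, the slack of $e^*$ is $2\tau_2-\pi''_{e^*}>0$. The other slacks on $H_0$ are unchanged, as are those of arcs not contained in $U$. All remaining slacks exceed $\eta_2-\eta_2/4-\delta_2/2>0$. Hence $\pi'$ is optimal for $x'$. The tight arcs are the original ones except $e^*$, so $\pi'$ is the unique optimal plan.

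The tree $K$ of $o$ has split into $K_1\ni o$ and $K_2$, with the old root in $K_2$. Both parts contain an arc, because both ends of the path lie outside $U$.

One endpoint $a'$ of the path arc $e$ preceding $e^*$ has original weight $w_{a'}\ge w_0$, for a constant $w_0>0$. In the KL case this follows from Lemma 3 and $w_v=r_v/\rho$. In the Hölder case, tightness and (e) give

$$\sum_{v\in e}\big(\phi'(r_v/m_v)-\phi'(0)\big)=|c_e+2\rho\phi'(0)|/\rho\ge\eta_2/\rho.$$

So one endpoint has $r_v/m_v$ bounded below, and the claim follows because $\phi''$ is non-increasing. Note that $a'\in K_1\cap Q(y,R_2)$.

**Part 3: injectivity and the Jacobian.** Let the *record* $\theta$ consist of $y$, the subpath, all $y_k,u_k,H_k$, and $H_0,t,e^*,a'$. Let $\Omega_\theta$ be the set of $x$ that produce $\theta$ for some root. Given $\theta$, the construction defines a map $\Theta:x\mapsto x'$ on $\Omega_\theta$.

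This map is injective. Indeed, $x'$ determines $\pi'$ and the slack of $e^*$. These determine $\pi''$ and $\pi$, and hence the vectors in (5) and (6). The maps of Lemma 6 can then be inverted.

To compute the Jacobian, also fix the support $F$. For $z\in\mathbb R^F$, with positive and negative parts $z_+$ and $z_-$, set

$$\mathcal C_e(z)=(z_e)_--\sum_{v\in e}g_v(z_+),$$

where $g(z_+)$ denotes the potentials of the plan $z_+$. Put $\lambda=-t\chi-2\tau_2\mathbf 1_{e^*}$, which depends only on $\theta$. Let $c_F(x)$ be the vector of costs on $F$. Then $\mathcal C(\pi)=c_F(x)$ and $(\pi+\lambda)_+=\pi'$. The map $\mathcal C$ is $C^1$ near both $\pi$ and $\pi+\lambda$, since no coordinate and no relevant marginal vanishes there.

For a tree $K$, define

$$J(K)=\sum_{a\in K}\ \prod_{v\in K\setminus\{a\}}w_v^{-1}=w(K)\prod_{v\in K}w_v^{-1}.$$

We have $D\mathcal C(\pi)=-\mathsf I^{\top}\operatorname{diag}(w^{-1})\,\mathsf I$, where $\mathsf I$ is the vertex–arc incidence matrix of $F$. Deleting one vertex from the incidence matrix of a tree leaves determinant $\pm1$. By Cauchy–Binet, $|\det D\mathcal C(\pi)|$ is therefore the product of $J$ over the trees of $F$.

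At $\pi+\lambda$, the column indexed by $e^*$ is minus a unit vector. So $|\det D\mathcal C(\pi+\lambda)|$ is the product of $J'$ over the trees of $F-e^*$, where $J'$ uses the weights $w'$ of $\pi'$. Both determinants are nonzero.

Replace $\pi$ by a nearby free variable $z$ in (5) and (6), keeping the record fixed. Composing the $2\ell+1$ moves gives a $C^1$ map $\Psi(x,z)$. Each arc of $F$ either belongs to the forest used in a given move or is unaffected by that move. Summing (5) and (6) therefore gives

$$c_F(\Psi(x,z))-c_F(x)=\mathcal C(z+\lambda)-\mathcal C(z).\tag{7}$$

Define

$$G(x,z)=(x,\ \mathcal C(z)-c_F(x)),\qquad S(x,z)=(\Psi(x,z),\ z+\lambda).$$

The map $G$ is locally invertible, and by (7), $G\circ S\circ G^{-1}$ has the form $(x,\xi)\mapsto(\Theta_\xi(x),\xi)$. On the positive orthant, $\mathcal C$ is the gradient of a strictly concave function and so is injective. Hence $\Theta_0$ agrees locally with $\Theta$ on the points of $\Omega_\theta$ with support $F$. All these maps have block-triangular derivatives, so

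$$|\det D\Theta_0|=|\det D_x\Psi|\,\frac{J'(K_1)J'(K_2)}{J(K)}\ge2^{-2\ell-1}\,\frac{J'(K_1)J'(K_2)}{J(K)}.$$

No marginal increased and $\phi''$ is non-increasing, so $w'\le w$. Consequently

$$\frac{w'_{a'}}{w'(K_1)}\,|\det D\Theta_0|\ \ge\ 2^{-2\ell-1}\,\frac{J(K_2)}{J(K)}\prod_{v\in K_1\setminus\{a'\}}w_v^{-1}\ =\ 2^{-2\ell-1}\,w_{a'}\,\frac{w(K_2)}{w(K)}.\tag{8}$$

**Part 4: summing over records.** Given $x$, every root that produces $\theta$ lies in $K_2$, so these roots have total probability at most $w(K_2)/w(K)$. At $x'$, the probability that $\operatorname{root}(o)=a'$ is exactly $w'_{a'}/w'(K_1)$. At most $n_2$ points moved, all within their noise cubes, so $f(x)\le\kappa^{2n_2}f(x')$.

Partition $\Omega_\theta$ into countably many measurable pieces, on each of which $\Theta$ agrees with one of the local diffeomorphisms $\Theta_0$. Their images are disjoint by injectivity. Using (8) and changing variables gives

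$$\mathbb P_{\mathcal F}(\mathcal A\text{ with record }\theta)\le\int_{\Omega_\theta}\frac{w(K_2)}{w(K)}f(x)\,dx\le\frac{2^{2\ell+1}\kappa^{2n_2}}{w_0}\ \mathbb P_{\mathcal F}(\operatorname{root}(o)=a').$$

Only a bounded number of records share a given $a'$. There are at most $3^d$ choices of $y$, each with $|U|\le n_2$, boundedly many choices of the centers $y_k$, and at most $1+\kappa/\tau_2$ choices of $t$. Summing over records proves the lemma. ∎

### A.5 One Large Window

All limits in this section are as $R\to\infty$, uniformly in $y_0$ and in the law of the random instance. Say that $o\in W$ *escapes* if $o$ and its root lie on opposite sides of one of the shells $\{kR<\|v\|<(k+1)R\}$, $k\in\{1,2,4\}$.

**Lemma 8.** *For large $R$ there is an $\mathcal F$-measurable $Z$ with $\mathbb EZ\le e^{-c\sqrt R}$ such that $\mathbb P_{\mathcal F}(o\text{ escapes})\le Z$ for every admissible offset and every $o\in W$.*

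*Proof.* Let $\mathcal G$ be the event that every walk in $Q(y_0,5R)$ of diameter at least $\sqrt R/4$ comes within $R_2/2$ of an excellent center. Put $q=\mathbb P_{\mathcal F}(\mathcal G^c)$. By Lemma 5, $\mathbb Eq\le e^{-c\sqrt R}$.

Fix a shell that does not contain $o$. Divide it into $M=\lfloor\sqrt R\rfloor$ layers of equal width, and number their boundaries $0,\dots,M$ starting from the side of $o$. Let $p_j$ be the conditional probability that the root of $o$ lies on or beyond boundary $j$.

If the root lies on or beyond boundary $j+1$, its path crosses the middle third of the layer between boundaries $j$ and $j+1$. This crossing contains a walk of diameter at least $\sqrt R/3-4\ge\sqrt R/4$. Let $Y$ consist of the centers in $R_2\mathbb Z^d$ within $R_2/2$ of that middle third. For large $R$, all sets $Q(y,2R_2)$ with $y\in Y$ lie strictly inside the layer. On $\mathcal G$, the event of Lemma 7 therefore occurs. Thus

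$$p_{j+1}\le A(p_j-p_{j+1})+q.$$

Equivalently, $p_{j+1}-q\le\frac A{1+A}(p_j-q)$. Hence $p_M\le(A/(1+A))^M+q$. Take $Z$ to be three times this bound, and decrease $c$. ∎

**Lemma 9.** *Let $\epsilon=e^{-R^{1/3}}$ and fix an admissible offset. With probability tending to one, every arc inside $Q(y_0,4R)$ with slack less than $\epsilon$ carries positive mass.*

*Proof.* Put $R'=\lceil\log^2R\rceil$, $n=(R')^{d+1}$, $\eta=e^{-n^3}$ and $\delta=\delta(R',\eta)=e^{-C_0n^4}$. For large $R$, $\epsilon<\delta$.

Choose at most $CR^d$ deterministic centers $y$ such that each arc in question lies inside some $Q(y,R')$, and each $Q(y,2R')$ lies inside $Q(y_0,5R)$. By Lemma 4, all these blocks are $\eta$-good with probability tending to one.

Given $\mathcal F$, fix such a center, a forest $H$ on $Q(y,2R')$, and $e\in H$ inside $Q(y,R')$. Let $\Omega$ be the set of nondegenerate $x$ for which the block is $\eta$-good, $H$ is its set of arcs with slack at most $\eta$, $\pi_e=0$, and $s_e<\epsilon$.

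For each integer $0\le j\le\delta/\epsilon$, apply $\Psi_{H,j\epsilon\mathbf 1_e}$ to $\Omega$. The same plan remains optimal, and the slack of $e$ now lies in $[j\epsilon,(j+1)\epsilon)$. Optimal slacks are unique, so the images for different $j$ are disjoint. Each image has conditional probability at least $\mathbb P_{\mathcal F}(\Omega)/(2\kappa^{2n})$. Hence

$$\mathbb P_{\mathcal F}(\Omega)\le2\kappa^{2n}\epsilon/\delta.$$

At most $CR^d2^{n^2}n$ triples $(y,H,e)$ have $\Omega\ne\emptyset$. Their total probability tends to zero, since $n$ is polylogarithmic in $R$. ∎

Call the window *splitting* if the arcs inside it that it does not reject contain no path from $\{\|v\|\le R\}$ to $\{\|v\|\ge3R\}$. This event is determined by the points of $Q(y_0,7R)$.

**Lemma 10.** *The window is splitting with probability tending to one.*

*Proof.* Put $n=R^{d+1}$ and $I=Q(y_0,4R)$. The $\mathcal F$-measurable conditions $|Q(y_0,7R)|\le n$ and $Z\le e^{-c\sqrt R/2}$ hold with probability tending to one. Assume them. Then $\sum_uB_u\le\kappa n^2$. Also, except with conditional probability $C/n$, no arc inside $W$ is longer than $1-n^{-3}$.

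Every $u$ with $B_u>0$ has $\|u\|>5R$, so it escapes if its root lies in $I$. Apply Lemmas 2 and 8 along the segment from $b^-$ to $b^+$. This gives

$$\mathbb E_{\mathcal F}\sum_{v\in I}|r_v^+-r_v^-|\le\kappa n^2Z.$$

By Markov's inequality and Lemma 3, with probability tending to one we have $g_i^+-g_i^-<\epsilon$ for every arc $ij$ inside $I$. If such an arc is not rejected by this window, then

$$s_{ij}^+=(c_{ij}+g_i^-+g_j^+)+(g_i^+-g_i^-)<\epsilon.$$

By Lemma 9, with probability tending to one, all these arcs belong to the support of the plan $\pi^+$ for $b^+$.

Suppose that these events hold and the window is not splitting. A crossing path, stopped when it first reaches $\{\|v\|\ge3R\}$, lies in $I$. So one tree of $\pi^+$ contains points $u,v$ with $\|u\|\le R$ and $\|v\|\ge3R$. Wherever its root lies, one of these two points escapes. By Lemma 8, this has conditional probability at most $nZ\to0$. ∎

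### A.6 Proofs of the Main Statements

**Proof of Theorem 3.** By Lemma 10, choose $R_\star$ so that for every $R\ge R_\star$ each window is splitting with probability at least $1-\epsilon_0$.

A screened component that meets $z+[-1,1]^d$ and leaves $z+[-L,L]^d$ contains a path in $Q(z,L+2)$ of nominal diameter at least $L-2$. Let $k=\lfloor(L-2)/R\rfloor$. By enlarging $C_R$, we may assume $k\ge7$.

By Lemma 5, except with probability $(2L+6)^de^{-k}$, every such path comes within $R/2$ of the center of a splitting window. Its diameter exceeds $6R$, so it also reaches nominal distance $3R$ from that center. This contradicts the definition of splitting. Finally, $(2L+6)^de^{-k}\le C_Re^{-L/(2R)}$. ∎

**Proof of Theorem 1.** Take $R=R_\star$. By enlarging $C$, assume $L\ge24R+2$. Let $K$ be the union of the screened components that meet $z+[-1,1]^d$. By Theorem 3, $K$ lies in $z+[-L/2,L/2]^d$ with probability at least $1-Ce^{-L/(4R)}$.

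The arcs touching $K$, and the decisions to reject them, depend only on points within sup-distance $12R+1$ of $K$. They are therefore the same in every instance that agrees with ours on $z+[-L,L]^d$. By Theorem 2, every optimal plan of such an instance exchanges no mass between $K$ and its complement. Its restriction to $K$ then satisfies (3) for the instance $K$ alone. That instance is almost surely nondegenerate, so the restriction equals that of $\pi^\star$. ∎

**Proof of Corollary 1.** Every point lies within sup-distance $1$ of the center of its nominal cell. Apply Theorem 1 at these $N$ centers, with $L$ a sufficiently large multiple of $\log N$, and take a union bound. This proves (i). It also proves (ii), since a region with its halo is an instance that agrees with the original on the required cubes.

For the last claim, consider a cell at sup-distance $L$ from the altered one. By Theorem 1, the plan at its points is unchanged except on an event of probability at most $Ce^{-cL}$. By Cauchy–Schwarz, it contributes at most $Ce^{-cL/2}$ to the expected number of affected points. These bounds are summable over $\mathbb Z^d$. ∎

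**Proof of Theorem 4.** We may take $a\ge2$, so that constructing a subproblem is included in its cost. The number of points in a cube of side $O(L)$ has $k$-th moment $O(L^{dk})$ for every fixed $k$. Only $O(N)$ windows can be nonempty, so screening and finding the components have expected cost $O(N)$.

For each cell, let $K$ be the union of the screened components that contain its points. Theorem 3 and Cauchy–Schwarz give

$$\mathbb E|K|^a\le C_{R,a}\sum_{L\ge1}L^{da}e^{-L/(4R)}=O(1).$$

Summing over the $N$ cells bounds the cost of the final solves by $O(N)$.

For $\phi_2$, add a ground vertex with an arc to each source and an arc from each target. Give the new arc at $v$ the cost $\Phi_v(b_v+\,\cdot\,)$. Then (2) is a minimum-cost circulation problem with separable convex quadratic costs. Végh (2016) solves such problems exactly using a number of arithmetic operations and comparisons polynomial in the size of the graph. This supplies the required solver. ∎
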